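\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\rlo}{\underline\rho}
\newcommand{\rhi}{\overline\rho}

\title{\bfseries Best-item Learning in Random Utility Models\\ with Limited Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far independence of the noise can be relaxed when PAC learning the best of $n$ items in a Random Utility Model (RUM), from top-$m$ rankings of adaptively chosen $k$-subsets. For independent noise with advantage ratio sensitivity $c$, Saha and Gopalan gave the sample complexity $O(\frac{n}{mc^2\epsilon^2}\log\frac k\delta)$. We show that $r$-wise independent noise imposes a floor on the accuracy $c\epsilon$. For odd $r\ge5$ and $k/m$ above a constant, the floor is of order $(\frac{k}{mn})^{(r-1)/2}$. Below it, there are two instances with Gumbel marginals that share no $\epsilon$-optimal item and give identical feedback on every subset, so no number of samples suffices. Above it, a new algorithm attains the sample complexity of the independent case. The floor is of order $\frac{k}{mn}\log\frac km$ for $r=3$, and under pairwise independence it vanishes exactly when $n\gg(k/m)^2$. For winner feedback and any fixed $k>r\ge3$, it is of order $n^{-(r-1)/2}$.
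\end{abstract}

\section{Introduction}

A random utility model (RUM) explains a choice by adding noise to the utilities of the items on offer and selecting the largest sum. Independent Gumbel noise gives the Plackett-Luce model, in which the cost of finding a near-best item from subset choices is well understood \cite{SG19}.

Saha and Gopalan \cite{SG20} showed that the Gumbel shape is not needed. Their guarantee rests on the \emph{advantage ratio}, the ratio of the winning probabilities of two items in a common subset. They bound it by a variational expression in the noise of those two items alone. This step needs the two items to be independent of all the others jointly, and they leave correlated noise as an open direction.

Since the variational expression involves only two items, it is natural to ask how much independence the guarantee really uses. We assume only that every $r$ of the noise variables are independent. Such a model agrees with an independent RUM on all sets of at most $r$ items. The question is therefore whether a model that is exact on small sets can be trusted to find the best item from large ones.

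\textbf{Our contributions:} The answer is governed by the \emph{effective depth} $M=mn/k$. This is roughly how far down the ranking of the whole pool one sees in the top $m$ places of a random $k$-subset.

We prove that learning is impossible below an explicit accuracy floor, which is of order $M^{-(r-1)/2}$ for odd $r\ge5$ (Theorem~\ref{thm:lb}). The obstruction is exact non-identifiability. Each of our two instances has a single joint noise law on all $n$ items, and their feedback laws coincide on all $\binom nk$ subsets.

We then give an algorithm that works above the floor in $O(\frac{n}{mc^2\epsilon^2}\log\frac k\delta)$ rounds (Theorem~\ref{thm:ub}), the bound of \cite{SG20} for fully independent noise. It covers every log-concave noise density. For every odd $r$ the two thresholds agree up to a constant. Outside a constant-factor window, then, limited independence either costs nothing in rate or rules out learning. Perhaps surprisingly, a larger pool permits a finer accuracy.

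For pairwise independence, the floor vanishes if and only if $nm^2/k^2\to\infty$. A second construction (Theorem~\ref{thm:fixed}) shows that the exponent $(r-1)/2$ is also the right one for even $r$, under winner feedback with any fixed $k>r$. A gap remains for even $r$ in other regimes; see Section~\ref{sec:conc}.

\textbf{Related Work:} The analyses of general RUMs in \cite{VY17,SG20} and, recently, \cite{AMM26} assume fully independent noise. Ghoshal and Saha \cite{GS22} use low-rank correlation to speed up learning. Yang and Feng \cite{YF23} assume that better items are chosen more often in every subset, which can fail in our setting.

The closest technical work is on min-wise hashing \cite{BCFM98}, which corresponds to one fixed set of items with equal utilities. There, independence of order $\Theta(\log\frac1\epsilon)$ is sufficient \cite{Ind01} and necessary \cite{PT10} to preserve winning probabilities within a factor $1\pm\epsilon$. Orders $2$ to $4$ are treated in \cite{KS15}. With constant independence, top-$m$ samples achieve errors of order $m^{-1/2}$ \cite{FPS11,Tho13}. The whole top-$m$ set is nearly uniform when the order grows with $m$ \cite{Wan26,CHLW26}. Our upper bound allows arbitrary utilities and reaches the bias $(mn/k)^{-(r-1)/2}$ at a fixed odd order $r\ge5$. Our lower bound must defeat every statistic of every subset at once, whereas a lower bound for hashing needs to bias just one event.

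We borrow several ideas. Building $r$-wise independent laws by matching the moments of a count is classical \cite{BGP12,PYY11}. Correlating one item with an unusual count, and restoring the moments elsewhere, comes from \cite{PT10}. Our algorithm uses exponential weights in self-play \cite{FS99,DHSSZ15}, and it keeps random candidates in reserve during elimination, in the spirit of \cite{JSXC19}.

\textbf{Organization:} Sections~\ref{sec:prelim} and~\ref{sec:prob} define the model and the objective. Section~\ref{sec:scores} introduces a weighted pairwise score that is stable under limited independence. Section~\ref{sec:main} gives the algorithm and the matching lower bound. Section~\ref{sec:even} treats even orders, and Section~\ref{sec:conc} concludes. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $x\vee y=\max(x,y)$, $x_+=x\vee0$ and $(x)_t=x(x-1)\cdots(x-t+1)$. The forward difference is $\nabla V(b)=V(b+1)-V(b)$. Unless stated otherwise, $C$ is a positive constant that depends only on $r$ and may change between occurrences. The same convention applies to $O(\cdot)$.

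\subsection{RUMs with Limited Independence}

Item $i\in[n]$ has an unknown utility $\theta_i$ and a random score $X_i=\theta_i+\zeta_i$. Every $\zeta_i$ has the same distribution function $F$, which has a density, and $\bar F=1-F$. The RUM is \emph{$r$-wise independent} if any $r$ of the $\zeta_i$ are mutually independent. The joint law is otherwise arbitrary and unknown. We assume $2\le r\le n-2$. Ties among the scores have probability zero.

\begin{defn}[Regular noise]
The law $F$ is $c$-regular if $\bar F$ is log-concave and, for independent $\zeta,\zeta'\sim F$, all $z\in[-\infty,\infty)$ and all $0<\Delta\le1$,
\begin{equation}\label{eq:ar}
\Pr(\zeta+\Delta>\zeta'\vee z)\ \ge\ (1+c\Delta)\Pr\big(\zeta'>(\zeta+\Delta)\vee z\big).
\end{equation}
\end{defn}

Condition \eqref{eq:ar} bounds the variational form of the advantage ratio from \cite[Lemma~2]{SG20}. Gumbel noise of scale $1/c$ is $c$-regular, as the ratio of the two probabilities is $e^{c\Delta}$. Every log-concave density is $c$-regular for some $c>0$ (Appendix~\ref{app:reg}). This includes all the noise laws in \cite[Corollary~5]{SG20}.

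\section{Problem Setting}\label{sec:prob}

Fix $1\le m\le k\le n$ with $k\ge2$, and put
\[
L=\frac km,\qquad M=\frac{mn}{k},\qquad\text{so that } n=LM\text{ and }L,M\ge1.
\]

\subsection{Feedback model}

In each round the learner plays a set $S\subseteq[n]$ of exactly $k$ items. A fresh copy of the noise vector is drawn, and the learner sees the $m$ items of $S$ with the highest scores, in order.\footnote{Rankings are also described in \cite{SG20} as successive winners of shrinking sets. The two descriptions agree for $m=1$ and for independent Gumbel noise. We always use the ranking of a single draw.} The case $m=1$ is winner feedback.

\subsection{PAC Objective and Accuracy Thresholds}

Item $i$ is \emph{$\epsilon$-optimal} if $\theta_i>\max_j\theta_j-\epsilon$. An algorithm is $(\epsilon,\delta)$-PAC for a class of RUMs if, on each member, it stops and returns an $\epsilon$-optimal item with probability at least $1-\delta$. Throughout, $0<\epsilon\le\min\{1,1/c\}$. Our results are stated using the following thresholds.

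\begin{center}
\begin{tabular}{lcc}
\toprule
Order & $\rlo_r$ (lower bound) & $\rhi_r$ (upper bound)\\
\midrule
$r=2s+1\ge5$ & $M^{-s}$ & $M^{-s}$\\[2pt]
$r=3$ & $\ln(2L)/M$ & $\ln(2L)/M$\\[2pt]
$r=2s\ge4$ & $\min\{L,M\}\,M^{-s}$ & $(L+\sqrt M)\,M^{-s}$\\[2pt]
$r=2$ & $\min\{L,M\}/M$ & $\frac LM\ln^2(2+\frac ML)+\frac{\ln(2+M)}{\sqrt M}$\\
\bottomrule
\end{tabular}
\end{center}

\section{From Subsetwise Rankings to Stable Pairwise Scores}\label{sec:scores}

Rank breaking gives the same weight to every comparison that a ranking reveals. We change it in two ways. We discount a comparison smoothly according to its position, and we draw the rest of the subset afresh from the whole pool.

\begin{defn}[Weighted pairwise score]
Let $w(t)=(1-t/m)_+^r$. For distinct $i,j$ in a played set $S$, put
\[
Z(i,j)=\operatorname{sign}(X_i-X_j)\;w\big(\#\{l\in S:X_l>X_i\vee X_j\}\big).
\]
When $S\setminus\{i,j\}$ is a uniformly random $(k-2)$-subset of $[n]\setminus\{i,j\}$, define
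\[
P(i,j)=\E[Z(i,j)_+],\qquad \Phi(i,j)=\E[Z(i,j)]=P(i,j)-P(j,i),\qquad\Phi(i,i)=0.
\]
Let $P^*$ and $\Phi^*$ be the same quantities for fully independent noise with the same $F$ and $\theta$.
\end{defn}

The learner observes $Z(i,j)$, because it is zero unless the better of the two items is in the top $m$. In this section and in the analysis of the algorithm, item $1$ is a best item. Set
\[
\mu(x)=\sum_{l\in[n]}\bar F(x-\theta_l),\qquad h(y)=\Pr(\mu(X_1)\le y),\qquad q=h(M).
\]
The number $q$ sets the scale of the scores. The algorithm does not need to know it.

\begin{lem}[Scores under independence]\label{lem:ind}
Let $F$ be $c$-regular and $\kappa=2^{-r-2}$. Then $q\ge1/L$, and:
\begin{enumerate}
\item[(a)] $P^*(i,j)\le Cq$ for all $i\ne j$, and $P^*(1,j)\ge\kappa q$ for all $j\ne1$.
\item[(b)] If $\theta_i-\theta_j\ge\Delta$ with $0<\Delta\le\min\{1,1/c\}$, then $\Phi^*(i,j)\ge\frac{c\Delta}{2}P^*(i,j)$.
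\item[(c)] If $i,j,a$ are distinct and $\theta_i\ge\theta_j$, then $P^*(i,a)\ge P^*(j,a)$ and $P^*(a,j)\ge P^*(a,i)$. Moreover, $\theta_i\ge\theta_j$ implies $\Phi^*(i,a)\ge\Phi^*(j,a)$ for every $a\in[n]$.
\end{enumerate}
\end{lem}

\begin{lem}[Stability under limited independence]\label{lem:bias}
In any $r$-wise independent RUM with log-concave $\bar F$, for all $i\ne j$,
\[
|P(i,j)-P^*(i,j)|\le C\,\rhi_r\,q.
\]
\end{lem}

The proofs appear in Appendices~\ref{app:ind} and~\ref{app:bias}. Averaging over the subset turns $w$ into a function of the rank in the whole pool, and this function is smooth at scale $M$. The relevant ranks fluctuate at scale $\sqrt M$. On that scale the function is close to a low-degree polynomial, whose expectation is fixed by $r$-wise independence.

\section{Matching Bounds on the Accuracy Floor}\label{sec:main}

\subsection{The \textit{Anchored-Battle} algorithm}

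The subroutine \textsc{Score} repeatedly compares candidates with an \emph{anchor} drawn by exponential weights. \textit{Anchored-Battle} uses it to shrink the candidate set by a factor $k$ per phase, and keeps a few anchors from each phase in reserve. The learning rate is $\eta=c\epsilon/C_0$, where $C_0$ depends only on $r$ and is fixed in Appendix~\ref{app:ub}.

\begin{algorithm}[h]
\caption{\textsc{Score}$(\cA,\beta)$}
\begin{algorithmic}[1]
\STATE $G(i)\leftarrow0$ for $i\in\cA$. If $|\cA|=1$, return $G$.
\STATE $\pi\leftarrow\frac{k-1}{n-1}$ if $\cA=[n]$, and $\pi\leftarrow\frac1{|\cA|-1}$ otherwise
\FOR{$t=1,\dots,T:=\lceil L\ln(1/\beta)/(\pi\eta^2)\rceil$}
\STATE Draw an anchor $a_t\in\cA$ with probability proportional to $e^{\eta G(a_t)}$
\STATE If $\cA=[n]$, draw a uniform set of $k-1$ challengers from $[n]\setminus\{a_t\}$. Otherwise draw one uniform challenger from $\cA\setminus\{a_t\}$, and a uniform set of $k-2$ further items from the rest of $[n]$.
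\STATE Play these $k$ items, and add $Z(i,a_t)$ to $G(i)$ for every challenger $i$
\ENDFOR
\STATE \textbf{Output:} the scores $G$ and the anchors $a_1,\dots,a_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{\textit{Anchored-Battle}}
\begin{algorithmic}[1]
\STATE $\cA\leftarrow[n]$, $\cR\leftarrow\emptyset$, $\ell\leftarrow1$
\WHILE{$n>(k/\delta)^4$ and $|\cA|>1$}
\STATE Run \textsc{Score}$(\cA,\delta/(9k2^\ell))$
\STATE Add to $\cR$ the anchors of $\ell+\lceil\log_2(3/\delta)\rceil$ independent uniform rounds of this run
\STATE Keep in $\cA$ only its $\lceil|\cA|/k\rceil$ highest scorers, and set $\ell\leftarrow\ell+1$
\ENDWHILE
\STATE \textbf{Output:} a highest scorer of \textsc{Score}$(\cA\cup\cR,\delta/(9n))$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Key idea:} Eliminated items continue to fill the played sets, so the effective depth stays at $M$. Also, no phase can work below the floor, so we cannot divide $\epsilon$ among the phases. We show instead that in every phase either the best item survives or half of the anchors are nearly best.

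\begin{thm}[\textit{Anchored-Battle}: Correctness and Sample Complexity]\label{thm:ub}
For every $r\ge2$ there is a constant $C$ such that, if $c\epsilon\ge C\rhi_r$, then \textit{Anchored-Battle} is $(\epsilon,\delta)$-PAC for all $r$-wise independent RUMs with $c$-regular noise. It plays at most
\[
C\,\frac{n}{mc^2\epsilon^2}\ln\frac k\delta
\]
rounds.
\end{thm}

The proof is given in Appendix~\ref{app:ub}. Up to the $\ln k$ term, this number of rounds matches the lower bounds for independent noise in \cite[Theorems~6 and~8]{SG20}.

\subsection{Lower Bound on the Accuracy}

Our main result shows that the restriction on $\epsilon$ is necessary.

\begin{thm}[Non-identifiability below the floor]\label{thm:lb}
For every $r\ge2$ there is a constant $C$ such that the following holds if $k\ge Cm$ and $c\epsilon\le\rlo_r/C$. There are two $r$-wise independent RUMs with Gumbel noise of scale $1/c$, with utilities $(\epsilon,0,\dots,0)$ and $(-\epsilon,0,\dots,0)$, whose top-$m$ feedback has the same law on every $k$-subset. Hence for $\delta<1/2$ no algorithm is $(\epsilon,\delta)$-PAC for both, whatever its sample complexity.
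\end{thm}

The proof is in Appendix~\ref{app:lb}. If no such pair existed, a linear statistic of the feedback would separate the two utility vectors. We show that every such statistic, viewed as a function of the rank of item $1$ in the whole pool, peaks at a rank $O(M)$ and decays quickly afterwards. We then move probability to the peak without changing any $r$-dimensional marginal, and this overturns the separation.

\begin{cor}[Odd orders]
Let $k\ge Cm$. Up to factors depending only on $r$, the threshold for $c\epsilon$ between impossibility and the sample complexity of Theorem~\ref{thm:ub} is
\[
\frac{k}{mn}\ln\frac km\quad\text{for }r=3,\qquad\qquad\Big(\frac{k}{mn}\Big)^{(r-1)/2}\quad\text{for odd }r\ge5 .
\]
\end{cor}

\begin{rem}
Some condition on $k$ and $m$ is needed. If $k\le r$, the feedback is that of an independent RUM. If $m=k$, it reveals all pairwise comparisons, and pairwise independence determines their laws.
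\end{rem}

\begin{rem}
The algorithms of \cite{SG20} are built on playing a fixed group of $k$ items in isolation and keeping one of them. Apply Theorem~\ref{thm:lb} with $n=k$ to such a group. It shows that this step has the floor corresponding to $M=m$, however large the pool is. For winner feedback that floor is a constant for each fixed $r$.
\end{rem}

\section{Results for Pairwise Independence and Other Even Orders}\label{sec:even}

Since $M\ge M/L=nm^2/k^2$, the last row of the table has the following consequence.

\begin{cor}[Pairwise independence]
Consider a sequence of problem sizes with $k\ge Cm$, and fix $\delta<1/2$. PAC learning of pairwise independent $c$-regular RUMs is possible with $c\epsilon\to0$ if and only if $nm^2/k^2\to\infty$.
\end{cor}

For even $r\ge4$ one may also apply Theorem~\ref{thm:ub} with order $r-1$. Using the better of the two orders, Theorems~\ref{thm:ub} and~\ref{thm:lb} match whenever $n\le(k/m)^3$. The match is up to constants for even $r\ge6$, and up to logarithmic factors for $r\in\{2,4\}$. In larger pools the term of order $M^{-(r-1)/2}$ dominates $\rhi_r$. A different example shows that this term cannot be dropped.

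\begin{thm}[Lower bound for a fixed subset size]\label{thm:fixed}
Let $m=1$ and $k>r\ge2$. There is a constant $C_k$ such that the following holds if $n\ge C_k$ and $\epsilon\le n^{-(r-1)/2}/C_k$. There are two $r$-wise independent RUMs with the same $\frac18$-regular noise law that share no $\epsilon$-optimal item and have the same feedback law on every $k$-subset.
\end{thm}

The proof is in Appendix~\ref{app:fixed}. Together with Theorem~\ref{thm:ub}, it shows that for winner feedback and fixed $k>r$, the worst-case floor over regular noise is $\Theta(n^{-(r-1)/2})$ for every $r\ge3$. For $r=2$ it lies between the orders $n^{-1/2}$ and $n^{-1/2}\log n$.

\section{Conclusion and Future Directions}\label{sec:conc}

Under $r$-wise independent regular noise, the sample complexity known for independent RUMs remains attainable down to an accuracy floor. Below that floor, near-best items cannot be identified at all. We have determined the floor up to constants for all odd $r$ when $k\ge Cm$, and for even $r$ to the extent described in Section~\ref{sec:even}.

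For even $r$ and $n\gg(k/m)^3$, the bounds of Theorems~\ref{thm:ub} and~\ref{thm:lb} differ by a factor of about $\sqrt M/L$. We close this gap only for winner feedback with fixed $k$, using a noise law that depends on $n$. The floor in the remaining cases is open. It would also be interesting to find the sharp dependence on $r$ when $r$ grows with the problem size.

\begin{thebibliography}{99}\small
\bibitem{AMM26} D.~Alovisetti, M.~Mussi and A.~M.~Metelli. Learning a ranking from human feedback in log-concave random utility models. arXiv:2610.07973, 2026.
\bibitem{BGP12} I.~Benjamini, O.~Gurel-Gurevich and R.~Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.
\bibitem{BCFM98} A.~Broder, M.~Charikar, A.~Frieze and M.~Mitzenmacher. Min-wise independent permutations. \emph{STOC}, 1998.
\bibitem{CHLW26} X.~Chen, S.~Huang, X.~Li and H.~Wang. Bounded independence for $k$-min-wise hashing: tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.
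\bibitem{DHSSZ15} M.~Dud\'ik, K.~Hofmann, R.~Schapire, A.~Slivkins and M.~Zoghi. Contextual dueling bandits. \emph{COLT}, 2015.
\bibitem{FPS11} G.~Feigenblat, E.~Porat and A.~Shiftan. Even better framework for min-wise based algorithms. arXiv:1102.3537, 2011.
\bibitem{FS99} Y.~Freund and R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem{GS22} S.~Ghoshal and A.~Saha. Exploiting correlation to achieve faster learning rates in low-rank preference bandits. \emph{AISTATS}, 2022.
\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem{Ind01} P.~Indyk. A small approximately min-wise independent family of hash functions. \emph{J.~Algorithms}, 38, 2001.
\bibitem{JSXC19} T.~Jin, J.~Shi, X.~Xiao and E.~Chen. Efficient pure exploration in adaptive round model. \emph{NeurIPS}, 2019.
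\bibitem{KS15} M.~B.~T.~Knudsen and M.~St\"ockel. Quicksort, largest bucket, and min-wise hashing with limited independence. arXiv:1502.05729, 2015.
\bibitem{PT10} M.~P\u{a}tra\c{s}cu and M.~Thorup. On the $k$-independence required by linear probing and minwise independence. \emph{ICALP}, 2010. arXiv:1302.5127.
\bibitem{PYY11} R.~Peled, A.~Yadin and A.~Yehudayoff. The maximal probability that $k$-wise independent bits are all 1. \emph{Random Structures \& Algorithms}, 38, 2011.
\bibitem{SG19} A.~Saha and A.~Gopalan. PAC battling bandits in the Plackett-Luce model. \emph{ALT}, 2019.
\bibitem{SG20} A.~Saha and A.~Gopalan. Best-item learning in random utility models with subset choices. \emph{AISTATS}, 2020. arXiv:2002.07994.
\bibitem{Tho13} M.~Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. arXiv:1303.5479, 2013.
\bibitem{VY17} M.~Vojnovic and S.-Y.~Yun. Parameter estimation for Thurstone choice models. arXiv:1705.00136, 2017.
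\bibitem{Wan26} H.~Wang. Limited independence suffices for large-$k$ min-wise hashing. arXiv:2607.10255, 2026.
\bibitem{YF23} J.~Yang and Y.~Feng. Learning to select and rank from choice-based feedback: a simple nested approach. arXiv:2307.09295.
\end{thebibliography}

\appendix
\section*{\centering Supplementary Material}

\section{Appendix for Sections~\ref{sec:prelim} and~\ref{sec:scores}}

\subsection{Regular noise laws}\label{app:reg}

Let $\bar F$ be log-concave and let $x_0$ be the median. We show that \eqref{eq:ar} holds with
\begin{equation}\label{eq:c}
c=\inf_{0<\Delta\le1}\frac{\Pr(x_0-\Delta<\zeta\le x_0)}{2\Delta}.
\end{equation}
Put $Y=\zeta'\vee z$. The probability on the left of \eqref{eq:ar} is $\E\bar F(Y-\Delta)$, and the one on the right is at most $\E\bar F(Y)$. For $y\ge x_0$, log-concavity gives $\bar F(y-\Delta)\ge2\bar F(x_0-\Delta)\bar F(y)\ge(1+4c\Delta)\bar F(y)$. It remains to check that $\E[\bar F(Y)\1(Y\ge x_0)]\ge\frac14\E\bar F(Y)$. This is trivial if $z\ge x_0$. Otherwise the left side equals $1/8$, while $\E\bar F(Y)\le1/2$.

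A log-concave density has a log-concave $\bar F$, and it is continuous and positive at its median. So \eqref{eq:c} is positive for such a density.

\subsection{Tools}

We use three standard facts.
\begin{itemize}
\item[(T1)] If $Y$ is a sum of $2t$-wise independent indicators and $2\le2t\le r$, then $\|Y-\E Y\|_{2t}\le C\sqrt{1+\E Y}$. Indeed, this moment is the same as under independence, where Rosenthal's inequality applies.
\item[(T2)] The divided difference of $V$ at $t+1$ distinct integers with extremes $b_-\le b_+$ is a convex combination of the numbers $\nabla^tV(b)/t!$, for $b_-\le b\le b_+-t$.
\item[(T3)] For every $A$ there is $C_A$ with the following property. A binomial law with mean $y\ge C_A$ and success probability at most $1/4$ gives mass at least $1/(C_A\sqrt y)$ to each integer within $A\sqrt y$ of $y$. This follows from Stirling's formula.
\end{itemize}

Let $H_{N,K,b}$ be the number of marked elements in a uniform $K$-subset of an $N$-set with $b$ marked elements. If $H$ is such a variable, or is binomial, then
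\begin{equation}\label{eq:tail}
\Pr(H<m)\le e^m\,\E e^{-H}\le e^{m-\E H/2}.
\end{equation}
The hypergeometric case follows from the binomial one, since sampling without replacement does not increase expectations of convex functions of the sum \cite[Theorem~4]{Hoe63}.

\begin{lem}[Subsampling smooths]\label{lem:smooth}
Let $(N,K)$ be $(n-1,k-1)$ or $(n-2,k-2)$. Let $v:\mathbb Z_{\ge0}\to\R$ vanish at all integers $\ge m$, and put $V(b)=\E v(H_{N,K,b})$. For $0\le t\le r$ and $0\le b\le N-t$,
\[
|\nabla^tV(b)|\le(m/M)^t\,\|\nabla^tv\|_\infty .
\]
If $k\ge2r+4$, the bound also holds with the extra factor $e^{m-mb/(4M)}$.
\end{lem}

\begin{proof}
Marking one more element changes the count only if that element is sampled. Hence $\nabla V(b)=\frac KN\E\nabla v(H_{N-1,K-1,b})$. By iteration, $\nabla^tV=0$ if $t>K$, and otherwise
\[
\nabla^tV(b)=\frac{(K)_t}{(N)_t}\,\E\nabla^tv(H_{N-t,K-t,b}).
\]
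The prefactor is at most $(k/n)^t=(m/M)^t$, and $\nabla^tv$ vanishes at integers $\ge m$. If $k\ge2r+4$, the last count has mean at least $bk/(2n)=mb/(2M)$. Now apply \eqref{eq:tail}.
\end{proof}

For the rest of this appendix let $N=n-2$ and $W(b)=\E w(H_{N,k-2,b})$. The function $W$ is nonincreasing with values in $[0,1]$. Since $\|\nabla^tw\|_\infty\le r!\,m^{-t}$, Lemma~\ref{lem:smooth} gives
\begin{equation}\label{eq:W}
|\nabla^tW(b)|\le CM^{-t}e^{-b/(4M)},\qquad0\le t\le r.
\end{equation}
For $k\ge2r+4$ this uses $\min\{1,e^{mx}\}\le e^x$. For smaller $k$ it uses $b/M\le L\le C$.

Given $i\ne j$, let $B(x)=\#\{l\notin\{i,j\}:X_l>x\}$ and $\nu(x)=\E B(x)$. Then $\mu-2\le\nu\le\mu$, and
\begin{equation}\label{eq:P}
P(i,j)=\E\big[\1(X_i>X_j)\,W(B(X_i))\big].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:ind}}\label{app:ind}

For $0<y<n$ let $x_y=\min\{x:\mu(x)\le y\}$. Then $\mu(x_y)=y$ and $h(y)=\bar F(x_y-\theta_1)\ge y/n$. Also
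\[
\frac y{h(y)}=\sum_l\frac{\bar F(x_y-\theta_l)}{\bar F(x_y-\theta_1)}.
\]
By log-concavity each summand is nonincreasing in $x_y$. As $h(y)=1$ for $y\ge n$, the ratio $h(y)/y$ is nonincreasing on $(0,\infty)$. In particular $q\ge1/L$ and $h(M/2)\ge q/2$.

Let $y_l=2^lM$ for $0\le l\le\lceil\log_2L\rceil$. The events $E_0=\{\mu(X_i)\le M\}$ and $E_l=\{y_{l-1}<\mu(X_i)\le y_l\}$ partition the sample space. Since $X_1$ stochastically dominates $X_i$,
\begin{equation}\label{eq:blocks}
\Pr(E_l)\le h(y_l)\le2^lq,\quad\text{and on }E_l:\quad M+\nu(X_i)\ge y_l/6,\quad e^{-\nu(X_i)/(4M)}\le Ce^{-2^l/8}.
\end{equation}

(a) Under independence let $\Gamma(x)=\E W(B(x))$. By \eqref{eq:W}, $\Gamma(x)\le C\,\E e^{-B(x)/(4M)}\le Ce^{-\nu(x)/(8M)}$. Summing over the events $E_l$ gives $P^*(i,j)\le C\sum_l2^lq\,e^{-2^l/16}\le Cq$.

Now take $i=1$. The expected number of sampled items above $x$ is at most $m\mu(x)/M$, and $w$ is convex and nonincreasing. By Jensen's inequality, $\Gamma(x)\ge2^{-r}$ whenever $\mu(x)\le M/2$. The functions $F(x-\theta_j)$ and $\Gamma(x)$ are both nondecreasing, so Chebyshev's association inequality gives
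\[
P^*(1,j)\ge\E F(X_1-\theta_j)\cdot\E\Gamma(X_1)\ge\tfrac12\cdot2^{-r}h(M/2)\ge\kappa q.
\]

(b) Condition on the other $k-2$ items and their scores. Let $z_t$ be the $t$-th largest of these scores, with $z_t=-\infty$ for $t>k-2$. Almost surely,
\[
Z(i,j)_+=\sum_{t=1}^m\big(w(t-1)-w(t)\big)\,\1(X_i>X_j\vee z_t).
\]
Increasing the gap between the two items raises the probability on the left of \eqref{eq:ar} and lowers the one on the right. So $P^*(i,j)\ge(1+c\Delta)P^*(j,i)$, and (b) follows because $c\Delta\le1$.

(c) The integrand of $P^*(i,a)$ in \eqref{eq:P} is nondecreasing in $X_i$ and nonincreasing in $X_j$. Exchanging the laws of these two scores turns $P^*(i,a)$ into $P^*(j,a)$, which proves the first inequality.

For the second, condition on $X_a=x$ and on the number $b$ of items outside $\{a,i,j\}$ that lie above $x$. Write $F_l=F(x-\theta_l)$. The conditional value of $P^*(a,j)$ is
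\[
F_iF_j\big(W(b)-W(b+1)\big)+F_jW(b+1).
\]
It exceeds that of $P^*(a,i)$ by $(F_j-F_i)W(b+1)\ge0$. The claim about $\Phi^*$ follows for $a\notin\{i,j\}$. For $a\in\{i,j\}$ it says that $\Phi^*(i,j)\ge0$, which holds by (b), or by symmetry if $\theta_i=\theta_j$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Let $s=\lfloor r/2\rfloor$. Abbreviate $b=B(X_i)$, $\nu=\nu(X_i)$ and $\xi=1+|b-\nu|$. Put $b_0=\min\{\lfloor\nu\rfloor,N-2s\}$, so that $|b_0-\nu|\le2s$. Newton's expansion at $b_0$ reads
\[
W(b)=\sum_{t<2s}T_t+R,\qquad T_t=\binom{b-b_0}{t}\nabla^tW(b_0).
\]
We claim that
\begin{equation}\label{eq:taylor}
|T_t|\le C(\xi/M)^te^{-\nu/(4M)},\qquad|R|\le C\,\xi^{2s}(M+\nu)^{-2s}.
\end{equation}
The first bound is immediate from \eqref{eq:W}. By Newton's remainder formula and (T2),
\[
|R|\le C(\xi/M)^{2s}e^{-\min(b,b_0)/(4M)}.
\]
This gives the second bound if $\nu\le M$ or $b\ge\nu/2$. Otherwise $(M+\nu)/4\le\xi\le2\nu$. Then $|R|\le1+\sum_t|T_t|\le C$, and the second bound holds again.

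The term $T_t$ is a polynomial of degree at most $t$ in the indicators $\1(X_l>X_i)$, with coefficients that depend only on $X_i$. So $T_t$ is a sum of bounded functions of at most $t+1$ scores each. Likewise $\1(X_i>X_j)T_t$ is a sum of bounded functions of at most $t+2$ scores each. Terms with at most $r$ scores cancel in $P-P^*$. The bounds below on the remaining terms hold for every $r$-wise independent law, including the independent one.

\textbf{Case 1: $r=2s+1$.} Only $R$ remains. Given $X_i$, the other scores are $2s$-wise independent with their original marginals. By (T1), \eqref{eq:blocks} and \eqref{eq:taylor},
\[
\E|R|\le C\,\E(M+\nu)^{-s}\le CqM^{-s}\sum_{l=0}^{\lceil\log_2L\rceil}2^{l(1-s)}\le C\rhi_rq.
\]

\textbf{Case 2: $r=2s$.} Write $\1(X_i>X_j)T_{2s-1}=T_{2s-1}-\1(X_j>X_i)T_{2s-1}$. The first term cancels. It remains to bound $\E|R|$ and $\E[\1(X_j>X_i)|T_{2s-1}|]$.

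Put $\Lambda(y)=1$ if $s\ge2$, and $\Lambda(y)=\ln^2(2+yh(y))$ if $s=1$. We first show, by Rademacher--Menshov chaining, that
\begin{equation}\label{eq:chain}
\E\big[\1(\mu(X_i)\le y)\,\xi^{2s}\big]\le Cy^s\Lambda(y)\qquad(y\ge1).
\end{equation}
The interval $\{x:\mu(x)\le y\}$ contains on average at most $y$ of the scores $X_l$, $l\notin\{i,j\}$. Bisect it $J$ times according to this expected count, where $2^J\le4y$. Let $D_t$ be the largest absolute deviation of a count from its mean among the $2^t$ intervals of level $t$. By (T1), $\|D_t\|_{2s}\le C2^{t/(2s)}\sqrt{y2^{-t}}$.

The ray to the right of any grid point is a union of at most one interval per level. As $B$ and $\nu$ are monotone, $|B(x)-\nu(x)|\le y2^{-J}+\sum_{t\le J}D_t$ on the whole interval. Therefore
\[
\big\|\1(\mu(X_i)\le y)\,\xi\big\|_{2s}\le1+h(y)^{1/(2s)}\,y2^{-J}+C\sqrt y\sum_{t=0}^J2^{t/(2s)-t/2}.
\]
For $s\ge2$ take $J=\lceil\log_2y\rceil$. For $s=1$ take $J=\lceil\log_2(1+yh(y))\rceil$. In both cases the middle term is at most $\sqrt y$, and \eqref{eq:chain} follows.

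Since $y_lh(y_l)\le4^lMq$, we have $\Lambda(y_l)\le C(1+l)^2\Lambda(M)$. Hence
\[
\E|R|\le C\sum_ly_l^{-s}\Lambda(y_l)\le CM^{-s}\Lambda(M).
\]
Next let $E_l'=E_l\cap\{X_j>X_i\}$. On this event both $\mu(X_i)$ and $\mu(X_j)$ are at most $y_l$, so $\Pr(E_l')\le4^lq^2$. Given $(X_i,X_j)$, the other scores are $(2s-2)$-wise independent. So (T1) gives $\E[\1(E_l')\xi^{2s-2}]\le C4^lq^2y_l^{s-1}$, which is trivial for $s=1$. By Cauchy--Schwarz and \eqref{eq:chain},
\[
\E[\1(E_l')\,\xi^{2s-1}]\le C2^lq\,y_l^{s-1/2}\sqrt{\Lambda(y_l)}.
\]
Multiply by $CM^{1-2s}e^{-2^l/8}$ and sum over $l$. This bounds $\E[\1(X_j>X_i)|T_{2s-1}|]$ by $CqM^{1/2-s}\sqrt{\Lambda(M)}$. Altogether,
\[
\frac{|P(i,j)-P^*(i,j)|}{q}\le C\Big(\frac{\Lambda(M)}{qM^s}+\frac{\sqrt{\Lambda(M)}}{M^{s-1/2}}\Big)\le C\rhi_r.
\]
The last step uses $1/L\le q\le1$ and, for $s=1$, that $\ln^2(2+x)/x$ is decreasing. \qed

\section{Appendix for Section~\ref{sec:main}}

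\subsection{Proof of Theorem~\ref{thm:ub}}\label{app:ub}

We may assume $\rhi_r\le1$. By Lemmas~\ref{lem:ind} and~\ref{lem:bias}, there is $K_0\ge1$, depending only on $r$, with $P(i,j)+P(j,i)\le K_0q$ for all $i\ne j$. Set
\[
\Delta=\frac\epsilon3,\qquad\gamma=c\Delta,\qquad\eta=\frac{\kappa\gamma}{200K_0},\qquad\tau=\eta K_0q=\frac{\kappa\gamma q}{200}.
\]
If the constant in the theorem is large enough, Lemma~\ref{lem:bias} gives $|\Phi-\Phi^*|\le\tau$. For a run of \textsc{Score}$(\cA,\beta)$ with $|\cA|>1$, put
\[
\hat g(i)=\frac{G(i)}{\pi T},\qquad g(i)=\frac1T\sum_{t=1}^T\Phi^*(i,a_t).
\]

\begin{lem}\label{lem:score}
For each $i\in\cA$, $\Pr(|\hat g(i)-g(i)|>3\tau)\le2\beta$. The expected number of $i\in\cA$ with $\hat g(i)\ge2\tau$ is at most $\beta|\cA|$.
\end{lem}

\begin{proof}
Condition on the past and on $a_t$. Each $i\in\cA\setminus\{a_t\}$ is a challenger with probability $\pi$. Given that it is, the other $k-2$ items form a uniform subset of $[n]\setminus\{i,a_t\}$. So the increment $Y\in[-1,1]$ of $G(i)$ has mean $\pi\Phi(i,a_t)$ and second moment at most $\pi K_0q$. This also holds for $i=a_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
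\begin{equation}\label{eq:mgf}
\E[e^{\pm\eta Y}\mid\text{past},a_t]\le1\pm\eta\pi\Phi(i,a_t)+\eta\pi\tau.
\end{equation}
Let $\Theta=\eta\pi T\tau$. Since $q\ge1/L$, we have $\Theta\ge\ln(1/\beta)$. Iterating \eqref{eq:mgf} gives
\[
\E\exp\Big(\pm\eta\big(G(i)-\pi\textstyle\sum_t\Phi(i,a_t)\big)\Big)\le e^\Theta.
\]
By Markov's inequality, $|\hat g(i)-\frac1T\sum_t\Phi(i,a_t)|>2\tau$ has probability at most $2e^{-\Theta}$. This proves the first claim.

Let $x$ be the law of $a_t$ given the past. By antisymmetry, $\sum_{i,a}x_ix_a\Phi(i,a)=0$. So by \eqref{eq:mgf} the potential $\sum_ie^{\eta G(i)}$ grows in expectation by a factor at most $1+\eta\pi\tau$ per round. Its final expectation is at most $|\cA|e^\Theta$. Each item with $\hat g(i)\ge2\tau$ contributes at least $e^{2\Theta}$, which proves the second claim.
\end{proof}

Call an item $a$ \emph{good} if $\Phi^*(1,a)\le10\tau$. Item $1$ is good. By Lemma~\ref{lem:ind}(c), so is any item whose utility is at least that of a good item. Every good item $a$ satisfies
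\begin{equation}\label{eq:good}
\theta_a>\theta_1-\Delta,\qquad P^*(a,j)\ge\kappa q/2\quad\text{for all }j\ne a.
\end{equation}
Indeed, $\theta_a\le\theta_1-\Delta$ would give $\Phi^*(1,a)\ge\gamma\kappa q/2=100\tau$. For $a\ne1$ we have $P^*(a,j)\ge P^*(a,1)=P^*(1,a)-\Phi^*(1,a)\ge\kappa q-10\tau$, and for $a=1$ we use Lemma~\ref{lem:ind}(a).

\begin{lem}\label{lem:select}
If $\cA$ contains a good item, then with probability at least $1-3\beta|\cA|$ every highest scorer of \textsc{Score}$(\cA,\beta)$ is $\epsilon$-optimal.
\end{lem}

\begin{proof}
We may assume $|\cA|>1$. Let $b$ be a best item of $\cA$, so $b$ is good. By Lemma~\ref{lem:score}, with the stated probability every $i\in\cA$ has $|\hat g(i)-g(i)|\le3\tau$ and $\hat g(i)<2\tau$. Then $0\le g(b)\le5\tau$ and $\hat g(b)\ge-3\tau$.

Let $j\in\cA$ have $\theta_j\le\theta_b-2\Delta$. We claim that for every $a\in\cA$,
\[
\Phi^*(j,a)\le2\Phi^*(b,a)-50\tau.
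\]
If $\theta_a\le\theta_b-\Delta$, this follows from $\Phi^*(j,a)\le\Phi^*(b,a)$ and $\Phi^*(b,a)\ge\gamma\kappa q/4=50\tau$. Otherwise $\theta_a\ge\theta_j+\Delta$, and so $\Phi^*(j,a)\le-\frac\gamma2P^*(a,j)$. Moreover $P^*(a,j)\ge\kappa q/2-\Phi^*(b,a)$. For $a=b$ this is \eqref{eq:good}, and for $a\ne b$ it follows from $P^*(a,j)\ge P^*(a,b)=P^*(b,a)-\Phi^*(b,a)$. This proves the claim.

Averaging over the anchors gives $g(j)\le-40\tau$, so $\hat g(j)<\hat g(b)$. Every highest scorer therefore has utility above $\theta_b-2\Delta>\theta_1-\epsilon$.
\end{proof}

\textbf{Correctness.} Consider a phase $\ell$ that starts with $1\in\cA$, and let $\beta=\delta/(9k2^\ell)$. By Lemma~\ref{lem:score} and Markov's inequality, with probability at least $1-3k\beta$ we have $|\hat g(1)-g(1)|\le3\tau$, and at most $|\cA|/k$ items have $\hat g\ge2\tau$.

If $g(1)>5\tau$, item $1$ survives on this event. If $g(1)\le5\tau$, then at least half of the anchors $a_1,\dots,a_T$ are good, since $\Phi^*(1,\cdot)\ge0$. In that case $\cR$ receives a good item except with probability $2^{-\ell}\delta/3$.

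Summing over the phases, the final set $\cA\cup\cR$ contains a good item with probability at least $1-2\delta/3$. Lemma~\ref{lem:select} adds a failure probability of at most $\delta/3$.

\textbf{Sample complexity.} A run of \textsc{Score} takes $O(\frac{k|\cA|}{m\gamma^2}\ln\frac1\beta)$ rounds, and only $O(\frac{n}{m\gamma^2}\ln\frac1\beta)$ rounds when $\cA=[n]$. This settles the case $n\le(k/\delta)^4$, as well as the first phase in the other case.

A phase $\ell\ge2$ has $|\cA|=\lceil n/k^{\ell-1}\rceil\le2n/k^{\ell-1}$. These phases together cost
\[
O\Big(\frac{n}{m\gamma^2}\sum_{\ell\ge2}k^{2-\ell}\big(\ell+\ln\tfrac k\delta\big)\Big)=O\Big(\frac{n}{m\gamma^2}\ln\frac k\delta\Big).
\]
When $n>(k/\delta)^4$, both $k$ and $1/\delta$ are at most $n^{1/4}$. The last run then has $O(\ln^2n)$ candidates and costs $O(\frac{k\ln^3n}{m\gamma^2})=O(\frac n{m\gamma^2})$ rounds. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

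By rescaling, assume $c=1$ and $\epsilon\le1$. Let $F$ be the standard Gumbel law and put $U_i=\bar F(X_i)$, so that smaller values rank higher. Set $N=n-1$ and $K=k-1$. The hypothesis $L\ge C$ lets us assume $k\ge2r+4$ and $m\le K$.

Let $Q^0_\pm$ be the law of $U$ for independent noise and utilities $(\pm\epsilon,0,\dots,0)$. Under it $U_2,\dots,U_n$ are uniform on $(0,1)$, and $U_1$ has density $f_\pm(u)=e^{\pm\epsilon}(1-u)^{e^{\pm\epsilon}-1}$. Direct calculation gives $\Pr(U_1>\frac12)\ge\frac18$ and
\begin{equation}\label{eq:dens}
f_\pm\ge1/C\ \text{ and }\ |f_+-f_-|\le C\epsilon\ \text{ on }[0,\tfrac12],\qquad\int_0^1|f_+-f_-|\le C\epsilon.
\end{equation}

\textbf{Step 1: reduction to one statistic.} Let $\cQ_\pm$ be the convex set of laws of $U$ that have the same $r$-dimensional marginals as $Q^0_\pm$ and are invariant under permutations of items $2,\dots,n$. Each member defines an $r$-wise independent RUM with Gumbel noise and the required utilities.

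For $Q\in\cQ_\pm$ and $0\le t<m$, let $p_t(Q)$ be the probability that exactly $t$ items beat item $1$ in a given $k$-set containing it. By symmetry, a set without item $1$ is ranked uniformly. In a set with item $1$, the other items are in uniform order given its position. So the vector $p(Q)\in\R^m$ determines the feedback law on every $k$-set. It suffices to show that $p(\cQ_+)$ and $p(\cQ_-)$ intersect.

Suppose they do not. They are nonempty convex subsets of $\R^m$, so there is a nonzero $v\in\R^m$ with $\langle v,p(Q_+)\rangle\ge\langle v,p(Q_-)\rangle$ for all $Q_\pm\in\cQ_\pm$. Extend $v$ by zero. Let $V(b)=\E v(H_{N,K,b})$ and $R=\#\{l:U_l<U_1\}$. By symmetry $\langle v,p(Q)\rangle=\E_QV(R)$, and so
\begin{equation}\label{eq:sep}
\E_{Q_+}V(R)\ge\E_{Q_-}V(R)\qquad\text{for all }Q_+\in\cQ_+,\ Q_-\in\cQ_-.
\end{equation}

\textbf{Step 2: the statistic peaks at a rank $O(M)$.} Averaging $V(b)$ over $b\sim\mathrm{Bin}(N,u)$ gives
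\[
\tilde V(u)=\sum_{t<m}v(t)\binom Ktu^t(1-u)^{K-t},\qquad|\tilde V(u)|\le\|V\|_\infty.
\]
Substitute $u/(1-u)=mx/K$. The polynomial $\sum_{t<m}v(t)\binom Kt(m/K)^tx^t$ is then bounded by $e^m\|V\|_\infty$ on $[0,1]$. By Lagrange interpolation at the points $i/m$, its coefficients are at most
\[
e^m\|V\|_\infty\sum_{i=0}^m\frac{2^mm^m}{i!\,(m-i)!}\le(4e^2)^m\|V\|_\infty
\]
in absolute value. As $\binom Kt(m/K)^t\ge1$, we obtain $\|v\|_\infty\le e^{4m}\|V\|_\infty$.

In particular $V\ne0$, and we normalise $\|V\|_\infty=1$. Lemma~\ref{lem:smooth} now yields
\begin{equation}\label{eq:decay}
|\nabla^tV(b)|\le(2m/M)^t\,e^{-mb/(8M)}\qquad(b\ge40M,\ 0\le t\le r).
\end{equation}
So there is an integer $j<40M$ with $\sigma:=V(j)\in\{-1,1\}$.

By \eqref{eq:tail}, $|\tilde V(u)|\le\min\{1,e^{5m-Ku/2}\}\le e^{1-Lu/20}$. Since $\E_{Q^0_\pm}V(R)=\int\tilde Vf_\pm$, the bounds \eqref{eq:dens} give
\begin{equation}\label{eq:signal}
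\big|\E_{Q^0_+}V(R)-\E_{Q^0_-}V(R)\big|\le C\epsilon\,(L^{-1}+e^{-L/40})\le C\epsilon/L.
\end{equation}

\textbf{Step 3: moving mass to the peak while keeping moments.} Let $s=\lfloor r/2\rfloor$ and $a=\lfloor(r-1)/2\rfloor$. Let $D$ be a large constant depending on $r$. Assume $L\ge(16D)^2$ and put $u_0=D/L$.

Fix $u\in[u_0,1/8]$ and a set $B\subseteq\{2,\dots,n\}$ with $|B|\ge N/2$. Put $y=2u|B|$ and $d=\lfloor\sqrt y\rfloor$. Then
\[
DM/2\le nu/2\le y\le2nu,\qquad y\le|B|/4.
\]
Let $z$ range over the $d$ consecutive integers starting at $\lceil y\rceil$. For $0\le i\le s$, let $I_{z,i}\psi$ be the polynomial of degree at most $2i$ that interpolates $\psi$ at the nodes $z+td$, $|t|\le i$. For large $D$, all nodes lie in $[y/2,2y]$, and $j<40M\le y/2$, and $y\le2z-j\le3y$. Define a positive measure $\alpha$ and signed measures $\lambda_i$ on $\{0,\dots,|B|\}$ by
\[
\alpha\psi=\frac1d\sum_z\big[\psi(j)+\psi(2z-j)\big],\qquad
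\lambda_i\psi=\frac1d\sum_z\big[(I_{z,i}\psi)(j)+(I_{z,i}\psi)(2z-j)\big].
\]
They have three properties.
\begin{enumerate}
\item[(i)] \emph{$\alpha-\lambda_i$ annihilates polynomials of degree at most $2i+1$.} Interpolation is exact up to degree $2i$. The function $(b-z)^{2i+1}$ and its interpolant are both odd about $z$, so they contribute zero to the $z$-th brackets.
\item[(ii)] \emph{$|\lambda_i|\le C(nu)^i\,\mathrm{Bin}(|B|,2u)$ pointwise.} Each node arises from a single pair $(z,t)$. Its weight is at most $\frac2d(3y/d)^{2i}\le Cy^{i-1/2}$ in absolute value. Now apply (T3).
\item[(iii)] \emph{$\sigma\,(\alpha-\lambda_a)V\ge1/2$.} Let $x=my/M\ge D/2$. By \eqref{eq:decay}, $|\alpha V-\sigma|\le e^{-x/8}$. Newton's form of the interpolant, (T2) and \eqref{eq:decay} give $|\lambda_aV|\le2\sum_{t\le2a}(6x)^te^{-x/16}$. Both bounds are at most $1/4$ for large $D$.
\end{enumerate}

\textbf{Step 4: the joint law.} Let $\Pi$ be the uniform law of $(U_2,\dots,U_n)$. Let $\Pi_{B,u,b}$ be $\Pi$ conditioned on $\{l\ge2:U_l\le1/2\}=B$ and $\#\{l\ge2:U_l<u\}=b$. Under $\Pi$ and given $B$, this count has law $\mathrm{Bin}(|B|,2u)$.

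Under $\Pi_{B,u,b}$, the probability that $t$ given members of $B$ lie below $u$ and $t'$ given others lie above $u$ is $(b)_t(|B|-b)_{t'}/(|B|)_{t+t'}$. Given which members lie below $u$, the coordinates are independent and uniform on their intervals. Hence the $\Pi_{B,u,b}$-expectation of a bounded function of $t$ coordinates is a polynomial in $b$ of degree at most $t$.

For any linear combination $\lambda=\lambda^{B,u}$ of the measures in Step~3, write
\[
[\lambda]_u=\sum_{|B|\ge N/2}2^{-N}\sum_b\lambda^{B,u}(b)\,\Pi_{B,u,b}.
\]
This signed measure is permutation invariant. We have $[\alpha]_u\ge0$, and $|[\lambda_i]_u|\le C(nu)^i\,\Pi$ by (ii). By (i), all marginals of $[\alpha-\lambda_i]_u$ on at most $2i+1$ coordinates vanish.

Fix either sign. Let $\chi$ be the law of $U_1$ under $Q^0_\pm$ conditioned on $U_1>1/2$, and let $\delta_u$ be the point mass at $u$. For a function $\omega\ge0$ on $[u_0,1/8]$, define
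\[
Q=Q^0_\pm+\int\omega(u)\Big(\delta_u\otimes[\alpha-\lambda_a]_u+\chi\otimes[\lambda_a-\lambda_s]_u\Big)\,du.
\]
For odd $r$ we have $a=s$, and the second term of the integrand is absent.

\emph{Marginals.} A set of $r$ items that includes item $1$ has $r-1\le2a+1$ other members, so both terms have zero marginal on it. On a set without item $1$ the two terms add up to $[\alpha-\lambda_s]_u$, whose marginal vanishes because $r\le2s+1$. So $Q$ has the same $r$-dimensional marginals as $Q^0_\pm$, and in particular total mass one.

\emph{Positivity.} The first term lives on $\{U_1\le1/8\}$ and the second on $\{U_1>1/2\}$. By (ii), \eqref{eq:dens} and $\Pr(U_1>\frac12)\ge\frac18$, we have $Q\ge0$ provided that
\[
\omega(u)(nu)^a\le1/C\ \text{ for all }u,\qquad\text{and, if $r$ is even,}\quad\int\omega(u)(nu)^s\,du\le1/C.
\]
Recall that $nu_0=DM$. With a large enough constant $C'$, these conditions hold for the following choices.
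\begin{itemize}
\item For odd $r$, take $\omega(u)=(nu)^{-s}/C'$ on $[u_0,1/8]$. Then $\int\omega=\frac1{C'LM}\int_{DM}^{LM/8}x^{-s}\,dx$, and the ratio of the limits of integration is at least $2\sqrt L$.
\item For even $r$, take $\omega=\min\{L,M\}M^{-s}/C'$ on $[u_0,2u_0]$ and zero elsewhere.
\end{itemize}
In all cases $Q\in\cQ_\pm$ and $\int\omega\ge\rlo_r/(CL)$.

\emph{Effect on the statistic.} Under $\delta_u\otimes\Pi_{B,u,b}$ we have $R=b$. Under $\chi\otimes\Pi_{B,u,b}$ the law of $R$ does not depend on $b$. As $\lambda_a-\lambda_s$ has total mass zero, the second term does not affect $\E V(R)$. The sets with $|B|\ge N/2$ have total weight at least $1/2$, so (iii) gives
\begin{equation}\label{eq:plant}
\sigma\big(\E_QV(R)-\E_{Q^0_\pm}V(R)\big)\ge\frac14\int\omega\ge\frac{\rlo_r}{CL}.
\end{equation}

\textbf{Step 5: conclusion.} Suppose $\epsilon\le\rlo_r/C$ with $C$ large, so that the bound in \eqref{eq:plant} exceeds the one in \eqref{eq:signal}. If $\sigma=1$, perturbing $Q^0_-$ gives $Q\in\cQ_-$ with $\E_QV(R)>\E_{Q^0_+}V(R)$. If $\sigma=-1$, perturbing $Q^0_+$ gives $Q\in\cQ_+$ with $\E_QV(R)<\E_{Q^0_-}V(R)$. Either contradicts \eqref{eq:sep}, so the two instances exist.

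Every adaptive algorithm has the same output law on both instances. Item $1$ is the only $\epsilon$-optimal item in the first, and it is not $\epsilon$-optimal in the second. So the algorithm succeeds with probability at most $1/2$ on one of them. \qed

\section{Appendix for Section~\ref{sec:even}}

\subsection{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

In this proof constants may depend on $k$, and $n$ is large. Let $D=n^r$. Give the noise the density $1/(4D)$ on $(-D,0)$ and $1/4$ on $(0,3)$. This density is nondecreasing on its support, so its hazard rate is increasing and $\bar F$ is log-concave. The median is $1$, and \eqref{eq:c} gives $c=1/8$.

Set $\theta_1=\epsilon$, $\theta_2=0$ and $\theta_l=-D/2$ for the other $N=n-2$ items, which we call fillers. We construct a joint law whose feedback is invariant under exchanging items $1$ and $2$. This instance and its relabelled copy then prove the theorem, since their sets of $\epsilon$-optimal items are $\{1\}$ and $\{2\}$. All expectations below refer to the independent law.

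\textbf{A function of the fillers.} Let $G$ be the distribution function of a filler's score, and let $x_*=-3D/4$, so that $G(x_*)=3/16$. Let $b\sim\mathrm{Bin}(N,3/16)$ count the fillers below $x_*$. Put $d=\lfloor\sqrt N\rfloor$, and let $z$ range over the $d$ consecutive integers starting at $\lceil3N/16\rceil$. By (T3), for $t\in\{r-1,r\}$ there are a constant $C_1$ and a function $\varphi_t$ with $|\varphi_t|\le1$ such that
\[
\E[\varphi_t(b)\psi(b)]=\frac1{C_1d}\sum_z\sum_{i=0}^t(-1)^{t-i}\binom ti\psi(z+id)\qquad\text{for all }\psi.
\]
Thus $\varphi_t(b)$ is orthogonal to polynomials in $b$ of degree below $t$. As in Step~4 above, it is therefore orthogonal to every bounded function of fewer than $t$ fillers.

The inner sum equals a sum of $d^t$ values of $\nabla^t\psi$ at points $\ge z$. Take $\psi(b)=(b)_K/(N)_K$ with $t\le K<k$, and use $\nabla^t(b)_K=(K)_t(b)_{K-t}$. This shows that for $x\le x_*$,
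\begin{equation}\label{eq:eff}
\E\big[\varphi_t(b)\,\1(K\text{ given fillers all lie below }x)\big]=A_{t,K}\,G(x)^K,\qquad A_{t,K}\ge n^{-t/2}/C.
\end{equation}

\textbf{The joint law.} Split $(-7D/8,x_*)$ into three equal intervals $I_1<I_2<I_3$. Both $X_1$ and $X_2$ have density $1/(4D)$ there, so each interval has probability $1/96$. Across their union $G$ rises linearly from $5/32$ to $6/32$. Let $\Gamma_{i,K}$ be the average of $G^K$ on $I_i$.

Let $\phi$ equal $1$ on $I_2\times I_1$, $I_3\times I_2$ and $I_1\times I_3$, equal $-1$ on their transposes, and vanish elsewhere. It has zero mean in either argument when the other is fixed. Let $\phi'=\1_{I_2}-\1_{I_1}$, which also has zero mean. For $|\beta|,|\beta'|\le1/2$, consider the law whose density with respect to the independent one is
\[
1+\beta\,\phi(X_1,X_2)\,\varphi_{r-1}(b)+\beta'\,\phi'(X_1)\,\varphi_r(b).
\]
It is symmetric in the fillers. The first perturbation affects only marginals that contain items $1$, $2$ and at least $r-1$ fillers. The second affects only marginals that contain item $1$ and at least $r$ fillers. So every $r$-dimensional marginal is unchanged.

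\textbf{Sets containing exactly one of items $1$ and $2$.} Filler scores are negative, and on the negative axis the noise density is at most $1/(4D)$. So under independence, the probabilities that item $1$ and item $2$ beat $k-1$ fillers differ by at most $\epsilon/(4D)$.

The first perturbation changes neither probability. By \eqref{eq:eff}, the second changes only that of item $1$, by $\beta'A_{r,k-1}(\Gamma_{2,k-1}-\Gamma_{1,k-1})/96$. The coefficient of $\beta'$ is at least $n^{-r/2}/C$. We can therefore make the two probabilities equal with $|\beta'|\le C\epsilon n^{r/2}/D\le\epsilon$.

\textbf{Sets containing both.} Under independence the winning probabilities of items $1$ and $2$ differ by at most $\epsilon$, since the total variation distance between $\zeta$ and $\zeta+\epsilon$ is at most $\epsilon/4$. The second perturbation changes the difference by at most $|\beta'|\le\epsilon$. By \eqref{eq:eff}, the first changes it by
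\[
\beta A_{r-1,k-2}\,\E\big[\phi(X_1,X_2)\operatorname{sign}(X_1-X_2)\,G(X_1\vee X_2)^{k-2}\big]=\beta A_{r-1,k-2}\,\frac{2\,\Gamma_{2,k-2}}{96^2},
\]
because the contributions of $I_3\times I_2$ and $I_1\times I_3$ cancel, as do those of their transposes. The coefficient of $\beta$ is at least $n^{-(r-1)/2}/C$. If $\epsilon\le n^{-(r-1)/2}/C_k$ with $C_k$ large, some $|\beta|\le1/2$ makes the two winning probabilities equal.

In every set the fillers share the remaining probability equally. The feedback is thus invariant under exchanging items $1$ and $2$. \qed

\end{document}
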